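# When mutual proximity removes hubs from nearest neighbor graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the effect of mutual proximity, a standard method for hubness reduction, on the $k$-nearest neighbor graph of a high-dimensional sample. In the ordinary graph, a few points are neighbors of polynomially many others and almost all points are neighbors of none. Mutual proximity is used to correct this, but the evidence that it does so has been experimental.

We consider $n$ points with independent sub-Gaussian coordinates and effective dimension at least $\log^6 n$. After mutual proximity, the largest in-degree is $\Theta(\log n)$ and the in-degree distribution converges to the geometric law with mean $k$. A dimension condition is necessary: polynomial hubs survive for some Gaussian data in dimension $\Theta(\log n)$. As an application, we certify how large a hub an adversary can insert into a dataset, and we compute the exponent of this certificate.

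## 1. Introduction

This article proves when mutual proximity removes hubs. The *$k$-occurrence* of a data point is the number of other points that list it among their $k$ nearest neighbors. In high dimension, $k$-occurrences are very uneven, which harms retrieval, recommendation and classification [11]. Mutual proximity [13] replaces the distance between $x$ and $y$ by the fraction of the data that is farther from both of them than they are from each other. It has no tuning parameter and uses only comparisons of distances.

Mutual proximity is symmetric, but so is the distance it replaces, and its definition places no evident limit on how often a point is selected. We ask whether it removes hubs, how much hubness remains, and whether an adversary can put a hub back.

### 1.1. Related Work

Newman, Rinott and Tversky [9, 10] studied i.i.d. coordinates, letting first the dimension and then $n$ tend to infinity. They showed that the 1-occurrence tends to zero in distribution while its variance diverges. Our Gaussian description of distances is a quantitative form of their limit. Radovanović, Nanopoulos and Ivanović [11] tied hubs to closeness to the data mean.

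Schnitzer, Flexer, Schedl and Widmer [13] developed mutual proximity and evaluated it experimentally. It is one of the main methods in the comparison [4], and Hoedt, Flexer and Widmer [8] tested it as a defense against adversarial hubs. Other remedies aim to remove centrality or density gradients [7, 12, 14]. We know of no earlier theorem on $k$-occurrences after mutual proximity.

The set counted by mutual proximity is the complement of the *local focus* of Berenhaut, Moore and Melvin [2]. Our certificate uses the observation of Foley and Lee [5] that inserting a point raises each focus size by at most one, so that stored focus sizes suffice to analyze an insertion.

### 1.2. Summary of Contribution

We answer all three questions for data with independent coordinates, a class that contains all Gaussian laws up to rotation. The precise model is in Section 2.2.

**Theorem 1.** *Fix $k$. For $n$ points with independent sub-Gaussian coordinates, kurtosis above one and effective dimension at least $\log^6 n$, the largest $k$-occurrence after mutual proximity is $\Theta(\log n)$ with probability tending to one. The empirical distribution of $k$-occurrences converges, with all moments, to the geometric law with mean $k$.*

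Thus polynomial hubs disappear, but a definite amount of hubness remains, and its limiting law does not depend on the coordinate distribution.

**Table 1.** Asymptotic behavior for Gaussian data of effective dimension at least $\log^6 n$.

| | Euclidean distance | Mutual proximity |
|---|---|---|
| Largest $k$-occurrence | $n^{\sqrt3-1+o(1)}$ | $\Theta(\log n)$ |
| Limiting fraction never selected | $1$ | $1/(k+1)$ |
| Limiting skewness | $\infty$ | $(2k+1)/\sqrt{k(k+1)}$ |
| Largest hub from one insertion | $n$ | at most $n^{\sqrt3-1+o(1)}$ |

We also show that the method can create a hub of size $n-O(k)$ in the worst case, and that it can fail for Gaussian data of logarithmic dimension.

### Organization of the paper

Section 2 states the main results and Section 3 applies them to hubness attacks. Section 4 contains the proofs. Section 5 discusses what remains open.

## 2. A focus-size formulation of mutual proximity

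### 2.1. Review of mutual proximity

Let $S$ be a set of $n>k$ points with a symmetric, nonnegative dissimilarity that vanishes on the diagonal. Define
$$
B(y,x)=\{z:\operatorname{dist}(y,z)\le \operatorname{dist}(y,x)\},\qquad U_{x,y}=B(x,y)\cup B(y,x),\qquad V_{x,y}=|S\cap U_{x,y}|.
$$
We call $U_{x,y}$ the *focus* of the pair. The empirical mutual proximity of [13] equals $1-V_{x,y}/n$.

A point $x$ *selects* the $k$ points $y\neq x$ with the smallest $V_{x,y}$. All our results allow ties to be broken arbitrarily. Let $\tau_x$ be the $k$-th smallest of these values, and let $N(y)$ be the number of points that select $y$. Let $N^0(y)$ be the $k$-occurrence under the original dissimilarity.

**Example.** No guarantee holds for all datasets. Order the pairs in $\{1,\dots,n\}$ by their larger index $i$. For a given $i\ge k+3$, let the smaller index run through $i-1,\dots,i-k$, then $1$, then the rest. Finally, move the pair $\{1,2\}$ to the very end. A small perturbation of a regular simplex has its Euclidean distances in this order.

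The nearest neighbors of $i\ge k+3$ are $i-1,\dots,i-k$, so $N^0\le 2k+2$ everywhere. For such $i$, the focus $U_{i,1}$ contains exactly $\{1,\dots,i\}\setminus\{2\}$. Every other focus $U_{i,j}$ contains all of $\{1,\dots,i\}$. Hence $N(1)\ge n-k-2$. $\square$

### 2.2. Hubs in high-dimensional samples

Let $S=\{X_1,\dots,X_n\}$ be an i.i.d. sample with the Euclidean distance. Our assumption is the following.

**(H)** Up to an isometry, $X_1=(\sqrt{\lambda_1}\,\zeta_1,\dots,\sqrt{\lambda_d}\,\zeta_d)$. The $\zeta_j$ are i.i.d. from a fixed sub-Gaussian law with mean $0$, variance $1$ and fourth moment $\kappa>1$. The dimension $d$ and the $\lambda_j>0$ may depend on $n$, subject to
$$
D:=\frac{\sum_j\lambda_j^2}{\max_j\lambda_j^2}\ge(\log n)^6 .
$$

Throughout, $k$ is fixed and "w.h.p." means with probability tending to one. Put
$$
\alpha=\sqrt{\frac{\kappa-1}{\kappa+3}},\qquad \beta=\sqrt{1-\alpha^2},\qquad \chi=\frac{2\alpha}{1+\alpha}.
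$$
Gaussian data have $\chi=\sqrt3-1$. We first record the baseline.

**Proposition 2.1.** *Under (H), w.h.p. $\max_yN^0(y)=n^{\chi+o(1)}$ and $N^0(y)=0$ for all but $o(n)$ points. The empirical skewness of $N^0$ tends to infinity in probability.*

The next two theorems make up Theorem 1.

**Theorem 2.2.** *Under (H), there are $c,C>0$, depending only on $k$ and the law of $\zeta_1$, such that w.h.p.*
$$c\log n\le\max_{y\in S} N(y)\le C\log n .$$

**Theorem 2.3.** *Under (H), for every integer $m\ge0$,*
$$
\frac1n\,|\{y\in S:N(y)=m\}|\longrightarrow\frac1{k+1}\Big(\frac k{k+1}\Big)^m
$$
*in probability. Every empirical moment of $N$ converges in probability to the corresponding moment of this law. In particular, the skewness tends to $(2k+1)/\sqrt{k(k+1)}$.*

Here is the intuition. A focus is dominated by the ball around its more central endpoint. If $y$ is more central than $x$, the mass of that ball depends on the centrality of $x$ and on $\langle x,y\rangle$, but not on the centrality of $y$. So a typical $x$ chooses almost uniformly among the points more central than itself. This is the attachment rule of a uniform random recursive dag [3], whose degrees are asymptotically geometric.

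The bound on $D$ cannot be replaced by a large multiple of $\log n$.

**Theorem 2.4.** *For every sufficiently large constant $A$ there is $c>0$ such that the following holds. Let $m=\lceil A\log n\rceil$ and $X_1\sim \mathcal N(0,\operatorname{diag}(I_m,2I_m))$. Then w.h.p. $\max_yN(y)\ge n^c$ and $N(y)=0$ for all but $o(n)$ points.*

## 3. Application to hubness attacks

In a hubness attack, an adversary crafts a catalogue item $t$ so that many other items list it as a neighbor [8]. Under (H), inserting the mean of the distribution makes it the Euclidean nearest neighbor of all $n$ points w.h.p.

Suppose instead that neighbors are selected by mutual proximity in $S\cup\{t\}$, and that the adversary knows $S$. Define
$$
H(S)=\min_{v\in\{0,1,2,\dots\}}\big(v+|\{x\in S:\tau_x>v\}|\big).
$$
This number can be computed in $O(n^2)$ time from the focus sizes of $S$.

**Theorem 3.1.** *For every $S$ and every inserted point $t$, at most $H(S)$ points select $t$.*

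*Conversely, suppose that $t$ can be placed so as to rank $S$ in any prescribed strict order, while being strictly closer to each $x\in S$ than any other point of $S$ is. Then some $t$ is selected by at least $H(S)-1$ points.*

**Theorem 3.2.** *Under (H), w.h.p. $H(S)=n^{\chi+o(1)}$. If also $D\ge n^3$, then w.h.p. some $t\in\mathbb R^d$ is selected by at least $H(S)-1$ points.*

Mutual proximity therefore confines every single insertion to a vanishing fraction of the catalogue. In very high dimension, the best attack has the same exponent as the largest natural hub of the uncorrected graph.

## 4. Derivations and proofs

We first collect the estimates we need and then prove the main claims. Two approximation lemmas are derived in Section 4.3.

### 4.1. Estimates for balls and foci

Write $L=\log n$ and $\ell=\sqrt{2L}$. Constants $c,C>0$ may change from line to line. The notation $f\sim g$ means $f/g\to1$ uniformly over the stated range. Let $\varphi$ be the standard normal density and $Q$ its upper tail. We use the hazard bounds
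$$
s_+\le \varphi(s)/Q(s)\le 1+s_+ . \tag{4.1}
$$
They give $Q(s+h)\le e^{-sh-h^2/2}Q(s)$ for $s,h\ge0$, and $Q(r\ell)=n^{-r^2+o(1)}$ for fixed $r\ge0$. For $s=O(\ell)$, a shift of $s$ by $O(1/\ell)$ changes $Q(s)$ by a bounded factor, and a shift by $o(1/\ell)$ changes it by a factor $1+o(1)$.

Under (H), we drop the isometry and rescale so that $\sum_j\lambda_j^2=1$. Then $\max_j\lambda_j=D^{-1/2}\le L^{-3}$ and $\Lambda:=\sum_j\lambda_j\ge\sqrt D$.

For the analysis only, give each point $z$ two independent marks $\xi_z,\xi_z'$, uniform on $[-\eta/2,\eta/2]$ with $\eta=L^{-3/4}$. Note that $\eta=o(1/\ell)$. Let $\mu$ be the law of a marked point, and let $\nu=n\mu$. Define the *centrality*, *alignment* and *score* by
$$
a(z)=\frac{\Lambda-\|z\|^2}{\sqrt{\kappa-1}}+\xi_z,\qquad g(y,z)=\langle y,z\rangle+\xi_z',\qquad \sigma(y,z)=\alpha a(z)+\beta g(y,z).
$$
Then $|g(y,z)-g(z,y)|\le\eta$, and
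$$
\|z-y\|^2=\|y\|^2+\Lambda-\sqrt{\kappa+3}\,\big(\sigma(y,z)+O(\eta)\big). \tag{4.2}
$$

Put $b_j(y)=\sqrt{\lambda_j}\,y_j$. Call $y$ *regular* if each of
$$\max_j|b_j(y)|,\qquad \Big|\sum_jb_j(y)^2-1\Big|,\qquad\Big|\sum_j\lambda_jb_j(y)\Big|$$
is at most $L^{-2}$. Call a pair $(y,y')$ regular if both points are regular and $|\sum_jb_j(y)b_j(y')|\le L^{-2}$.

**Lemma 4.1.** *Assume (H) and let $Z\sim\mu$.*

1. *A pair of independent points is regular with probability at least $1-e^{-cL^2}$.*
2. *For a regular pair and $\|\theta\|\le20\ell$, we have $\mathbb E\, e^{\theta_1a(Z)+\theta_2g(y,Z)+\theta_3g(y',Z)}\sim e^{\|\theta\|^2/2}$. If $\theta_3=0$, only $y$ needs to be regular.*
3. *For regular $y$, the density of $(a(Z),g(y,Z))$ is $(1+o(1))\varphi(s)\varphi(s')$, uniformly on $[-10\ell,10\ell]^2$.*

By part 2, the mass outside this square is $O(n^{-100})$. So for regular $y$ and $|s|,|s'|\le5\ell$,
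$$
\mu\{\sigma(y,\cdot)\ge s\}\sim Q(s),\quad \mu\{\sigma(y,\cdot)<s\}\sim Q(-s),\quad \mu\{a\ge s,\ g(y,\cdot)\ge s'\}\sim Q(s)Q(s'). \tag{4.3}
$$
For a regular pair and $s_i\in[-\infty,5\ell]$, part 2 and Markov's inequality give
$$
\mu\{a\ge s_1,\ g(y,\cdot)\ge s_2,\ g(y',\cdot)\ge s_3\}\le2\exp\Big(-\tfrac12\sum_i(s_i)_+^2\Big). \tag{4.4}
$$

Given two sample points, the number of other sample points in their ball or focus is binomial. Bernstein's inequality and a union bound show that w.h.p., for all pairs,
$$
\big||S\cap E|-\nu(E)\big|\le C\big(\sqrt{\nu(E)L}+L\big)\qquad\text{for }E=B(y,x),\ U_{x,y}\text{ and their complements}. \tag{4.5}
$$
This holds for every distribution.

Fix $0<\varepsilon<\beta^2/24$ with $(1+\varepsilon)\max(\alpha,\beta)<1-\varepsilon$. Let $\mathcal G$ be the event that:

- (4.5) holds and all sample pairs are regular;
- $|a(x)|\le(1+\varepsilon)\ell$ and $|g(y,x)|\le3\ell$ for all distinct $x,y\in S$;
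- at most $n^{1-\varepsilon}$ pairs have $g(y,x)>(1+\varepsilon)\ell$.

By Lemma 4.1 and Markov's inequality, $\mathcal G$ holds w.h.p. On $\mathcal G$, (4.2) and (4.3) give
$$
\nu(B(y,x))\sim nQ(\sigma(y,x)),\qquad \nu(B(y,x)^c)\sim nQ(-\sigma(y,x)). \tag{4.6}
$$

**Lemma 4.2.** *Fix $r_1,r_2\ge0$ with $r_1^2+r_2^2<1$, and fix $c_0>0$. Put $s_x=\alpha\min(a(x),r_1\ell)+\beta r_2\ell$. W.h.p., every $x\in S$ has these properties:*

1. *At least $k$ other sample points $z$ satisfy $a(z)\ge r_1\ell$ and $g(x,z)\ge r_2\ell$.*
2. *$\tau_x\le3nQ(s_x)$.*
3. *If $s_x\ge c_0\ell$ and $x$ selects $y$, then $\sigma(y,x)$ and $\sigma(x,y)$ are at least $s_x-1$.*

**Proof.** Given a regular $x$, the count in part 1 is binomial with mean at least $n^c$, by (4.3). A union bound proves part 1.

For each such $z$, both $\sigma(z,x)$ and $\sigma(x,z)$ are at least $s_x-\eta$. Hence $\nu(U_{x,z})\le(2+o(1))nQ(s_x)$. Also $nQ(s_x)\ge n^c$, because $s_x\le(r_1^2+r_2^2)^{1/2}\ell$. Now (4.5) gives part 2.

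If $x$ selects $y$, both of their balls therefore have $\nu$-measure at most $4nQ(s_x)$. Since $Q(s_x-1)/Q(s_x)\to\infty$, (4.6) gives part 3. $\square$

Call a set $A(x,y)$ *sparse* if it contains fewer than $k$ sample points other than $x$ and $y$. For any rule $A$ determined by the pair, a binomial tail bound and a union bound show that
$$
\text{w.h.p., no set }A(x,y)\text{ with }\nu(A(x,y))\ge cL^2\text{ is sparse.} \tag{4.7}
$$

We next translate selection into sparseness. Put $\omega=L^{-1/4}$ and $w(a,h)=nQ(a)Q(h)$. For a pair $(x,y)$, write
$$
a=a(x),\qquad h=g(y,x)-\tfrac\alpha\beta\big(a-a(y)\big)_+,\qquad s(x,y)=\alpha a+\beta h .
$$
Up to $O(\eta)$, $s(x,y)$ is the smaller of $\sigma(y,x)$ and $\sigma(x,y)$. For a number $\delta_n>0$, define
$$
A^-(x,y)=\{z:a(z)\ge a+\omega,\ g(x,z)\ge h+\delta_n\},
$$
$$
A^+(x,y)=\{z:g(x,z)-\tfrac\alpha\beta(a-a(z))_+\ge h-\delta_n\}.
$$

**Lemma 4.3.** *Fix $c_0>0$. There is $\delta_n=o(1/\ell)$ such that on $\mathcal G$, for all sample pairs with $c_0\ell\le s(x,y)\le(1-c_0)\ell$:*

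1. *If $x$ selects $y$, then $A^-(x,y)$ is sparse.*
2. *If $a(y)\ge a(x)+\omega$ and $A^+(x,y)$ is sparse, then $x$ selects $y$.*

**Proof.** By (4.6), every sample pair satisfies $\nu(U_{x,z})\ge(1-o(1))nQ(s(x,z))$. Suppose that also $a(z)\ge a(x)+\omega$ and $s(x,z)\ge c_0\ell/2$. The ball around $x$ is then lighter than the ball around $z$ by a factor $e^{-c\omega\ell}=o(1)$, so $\nu(U_{x,z})\le(1+o(1))nQ(s(x,z))$.

Let $s=s(x,y)$. Since $nQ(s)\ge n^c$, the counting errors in (4.5) are relatively $o(1)$ at this level. Choose a deterministic $e_n\to0$ that bounds all these relative errors and also bounds $\eta\ell$. Set $\delta_n=\sqrt{e_n}/\ell$.

By (4.1), shifting $s$ by $\beta\delta_n$ changes $Q(s)$ by a relative amount at least $c\sqrt{e_n}$, which dominates $e_n$. So every other sample point $z\in A^-$ has $V_{x,z}<V_{x,y}$. If $a(y)\ge a(x)+\omega$, every other sample point $z\notin A^+$ has $V_{x,z}>V_{x,y}$. $\square$

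For regular $x$ and $|a|,|h|\le4\ell$, (4.3) gives $\nu(A^-)\sim w(a+\omega,h)$. If moreover $|a|\le\alpha\ell/4$ and $h\ge\ell/2$, then
$$
(1-o(1))\,w(a,h)\le\nu(A^+)\le\Big(1+o(1)+C\,\frac{1+a_+}{\ell}\Big)w(a,h). \tag{4.8}
$$
Indeed, the part of $A^+$ where $a(z)\ge a$ contributes $(1+o(1))w(a,h)$. Put $h'=h-\delta_n$. The Gaussian mass of the remaining part is
$$
\int_0^\infty\varphi(a-r)\,Q(h'+\alpha r/\beta)\,dr\le\frac{\varphi(a)Q(h')}{\alpha h'/\beta-a},
$$
and (4.8) follows from (4.1) and Lemma 4.1.

The last lemma counts sparse sets. Let $\psi(u)=\mathbb P(\mathrm{Poisson}(u)<k)$. This function is decreasing and $\int_0^\infty\psi=k$. Write $(m)_p=m(m-1)\cdots(m-p+1)$.

**Lemma 4.4.** *For each regular $y$, let $\mathcal C(y)$ be a set of regular points, called candidates, with $\nu(\mathcal C(y))\le L^3$ and $g(y,\cdot)\ge0.9\ell$ on $\mathcal C(y)$. Irregular points have no candidates. For $x\in\mathcal C(y)$, let $A(x,y)$ be a set with $\nu(A(x,y))\le L^3$ on which $g(x,\cdot)\ge0.9\ell$.*

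*Let $\tilde N(y)$ count the sample points $x\ne y$ in $\mathcal C(y)$ for which $A(x,y)$ is sparse, and let*
$$M(y)=\int_{\mathcal C(y)}\psi\big(\nu(A(x,y))\big)\,d\nu(x).$$
*Then for each fixed $p$, with a uniform error in the first formula,*
$$
\mathbb E[(\tilde N(X_1))_p\mid X_1]=M(X_1)^p+o(1),\qquad
\mathbb E[(\tilde N(X_1))_p(\tilde N(X_2))_p]=\big(\mathbb E M(X_1)^p\big)^2+o(1).
$$

### 4.2. Proofs of main claims

**Proof of Theorem 2.2, upper bound:** Work on $\mathcal G$ and on the events of Lemma 4.2 for $(r_1,r_2)=(0,1-\varepsilon)$ and $(r_1,r_2)=(1-\varepsilon)(\alpha,\beta)$. Let $K$ be a large constant. We divide the points $x$ that select $y$ into three groups.

*Close points.* At most $KL$ points $x$ satisfy $|S\cap B(y,x)|\le KL$.

*Outliers.* Suppose $a(x)<-\beta\ell/2$. We claim that $g(y,x)\ge(1-3\varepsilon)\ell$. Assume otherwise, and put $s=\alpha a(x)+\beta(1-2\varepsilon)\ell$ and $\Delta=\beta\varepsilon\ell$. Then $|s|\le(1-c)\ell$, so $nQ(|s|)\ge n^c$.

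There are $k$ points $z$ with $a(z)\ge0$ and $g(x,z)\ge(1-\varepsilon)\ell$. For each of them,
$$
\sigma(y,x)\le s-\Delta,\qquad \sigma(z,x)\ge s+\Delta-\eta,\qquad\sigma(x,z)\ge\beta(1-\varepsilon)\ell\ge s+\Delta .
$$
If $s\ge0$, then $\nu(U_{x,z})=o(nQ(s))$ while $\nu(U_{x,y})\ge(1-o(1))nQ(s)$.

If $s<0$, we compare complements. We have $\nu(U_{x,y}^c)=o(nQ(|s|))$. With $r=\beta\ell/2$, the set $U_{x,z}^c$ contains $\{\sigma(z,\cdot)<s,\ \sigma(x,\cdot)<r\}$. Apply Lemma 4.1 with $\theta=(\alpha(s+r),\beta s,\beta r)$, which has $\|\theta\|^2\le s^2+r^2$ because $sr<0$. This gives
$$
\mu\{\sigma(z,\cdot)<s,\ \sigma(x,\cdot)\ge r\}\le2e^{-(s^2+r^2)/2}=o(Q(|s|)).
$$
Hence $\nu(U_{x,z}^c)\ge(1-o(1))nQ(|s|)$.

In both cases (4.5) yields $V_{x,z}<V_{x,y}$ for $k$ points $z$. This contradicts the selection of $y$ and proves the claim.

Given a regular $y$, the number of $x$ with $a(x)<-\beta\ell/2$ and $g(y,x)\ge(1-3\varepsilon)\ell$ is binomial. Its mean is at most $2n^{6\varepsilon-\beta^2/4}\le1$. It exceeds $L$ with probability at most $1/\lceil L\rceil!=o(1/n)$. So w.h.p. no point is selected by more than $L$ outliers.

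*Remaining points.* Now $a(x)\ge-\beta\ell/2$, so Lemma 4.2 gives $\sigma(y,x)\ge\beta\ell/4$. Also, by (4.5), $m:=\nu(B(y,x))$ is at least a large multiple of $L$. Choose $K'$ with $e^{-\beta^2K'/4}\le1/30$ and set
$$
A(x,y)=\{z:a(z)\ge a(x),\ g(x,z)\ge g(y,x)+K'/\ell\}.
$$
For a sample point $z$ in this set, both $\sigma(z,x)$ and $\sigma(x,z)$ are at least $\sigma(y,x)+\beta K'/\ell-\eta$. By (4.1) and (4.6), $\nu(U_{x,z})\le m/10$. For large $K$, (4.5) then gives
$$V_{x,z}\le m/5+CL<m/2-CL\le V_{x,y}.$$
So $A(x,y)$ is sparse.

By (4.3), $\nu(A(x,y))$ is within constant factors of $w(a(x),g(y,x))$. By (4.7), we may assume that $w(a(x),g(y,x))\le L^2$.

This forces $g(y,x)\ge c_1\ell$ for a constant $c_1>0$. If $a(x)\le\alpha(1-\varepsilon)\ell$, it follows from $Q(g(y,x))\le n^{-\beta^2+o(1)}$. Otherwise Lemma 4.2 gives $\beta g(y,x)\ge(1-\varepsilon)\ell-1-\alpha(1+\varepsilon)\ell$.

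It remains to rule out $p=\lceil K''L\rceil$ such points $x_1,\dots,x_p$ for a single $y$, where $K''$ is a large constant. Condition on $y$ and these points, all pairs being regular. Write $A_i=A(x_i,y)$. By (4.4) and (4.1),
$$\nu(A_i\cap A_j)\le CL^3n^{-c_1^2}\qquad(i\ne j).$$
Hence $\nu(\bigcup_iA_i)\ge\sum_i\nu(A_i)-1$.

If all the $A_i$ are sparse, the number $W$ of remaining sample points in their union is at most $pk$. Since $W$ is binomial with at least $n/2$ trials,
$$
\mathbb P(W\le pk)\le e^{pk}\,\mathbb Ee^{-W}\le e\prod_{i=1}^pe^{k-\nu(A_i)/4}.
$$
Given $y$, the $x_i$ are independent. We integrate over them using Lemma 4.1 and the variables $u=Q(a(x_i))$, $v=Q(g(y,x_i))$. The probability that such a $p$-set exists is at most
$$
\frac e{p!}\Big(Cn\int_0^1\!\!\int_0^1e^{-cnuv}\,du\,dv\Big)^p\le\frac{e\,(CL)^p}{p!}.
$$
The constant $C$ does not depend on $K''$, so this is at most $n^{-2}$ for large $K''$. A union bound over $y$ completes the upper bound. $\square$

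**Proof of Theorem 2.2, lower bound:** Fix a small $\delta>0$. Call $y$ *central* if it is regular and $a(y)\ge\delta\ell+1$. Its candidates are the regular points $x$ with
$$0\le a(x)\le\delta\ell,\qquad \tfrac12\le w(a(x),g(y,x))\le1 .$$
Other points have no candidates.

For small $\delta$, candidates satisfy $0.95\ell\le h=g(y,x)\le\ell$ and $s(x,y)\le(\alpha\delta+\beta)\ell\le(1-c)\ell$. So Lemmas 4.3 and 4.4 apply with the sets $A^+$, and $N(y)\ge\tilde N(y)$ on $\mathcal G$.

By Lemma 4.1,
$$\nu(\mathcal C(y))\sim\tfrac12\log\frac{Q(0)}{Q(\delta\ell)}\sim\tfrac12\delta^2L.$$
By (4.8), $\nu(A^+)\le C$. Thus $cL\le M(y)\le CL$. Lemma 4.4 with $p=1,2$ and Chebyshev's inequality show that, given a central $y$, we have $\tilde N(y)\ge cL/2$ with probability $1-o(1)$.

The number of central points is binomial with mean tending to infinity. The expected number that violate this bound is a vanishing fraction of that mean. So w.h.p. some central point satisfies it. $\square$

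**Proof of Theorem 2.3:** Put $\rho=L^{1/8}$. Call a point *typical* if it is regular and $|a|\le\rho$. The candidates of a typical $y$ are the typical $x$ with
$$w(a,h)\le L^2,\qquad g(y,x)\le(1+\varepsilon)\ell .$$
Other points have no candidates. For candidates, $h\ge(1-o(1))\ell$ and $c\ell\le s(x,y)\le(1-c)\ell$. Also $\nu(\mathcal C(y))\le2L^2\log(1/Q(\rho))\le L^3$.

Since $\omega\rho\to0$ and $\rho/\ell\to0$, our estimates for the two sets give
$$\nu(A^-)\sim\nu(A^+)\sim w(a,h).$$
Let $N_{\rm up}(y)$ count the candidates for which $A^-$ is sparse. Let $N_{\rm low}(y)$ count the candidates with $a(x)\le a(y)-\omega$ for which $A^+$ is sparse. Lemma 4.4 applies to both counts, and $N_{\rm low}\le N$ on $\mathcal G$ by Lemma 4.3.

*Few selections are missed by $N_{\rm up}$.* W.h.p. at most $ne^{-\rho^2/3}$ points are atypical. At most $n^{1-\varepsilon}$ pairs have $g(y,x)>(1+\varepsilon)\ell$.

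Suppose that $x$ selects $y$, both are typical, and $g(y,x)\le(1+\varepsilon)\ell$. Lemma 4.2 gives $s(x,y)\ge\beta\ell/4$, so $A^-$ is sparse by Lemma 4.3. Then (4.7) gives $w(a,h)\le L^2$, and $x$ is counted by $N_{\rm up}(y)$.

Thus $N(y)\le N_{\rm up}(y)$ for all but $O(ne^{-\rho^2/3})$ points $y$. By Theorem 2.2, the exceptions contribute $O(L^pe^{-\rho^2/3})=o(1)$ to $\frac1n\sum_y(N(y))_p$. It therefore suffices to find the empirical factorial moments of $N_{\rm up}$ and $N_{\rm low}$.

*Computing $M(y)$.* Fix a typical $y$ and integrate over $(a,g)=(a(x),g(y,x))$ using Lemma 4.1. If $a\le a(y)$, then $h=g$, and $w(a,g)$ ranges from $o(1)$ to $L^2$. Substituting $u=w(a,g)$ gives
$$
n\int\psi\big((1+o(1))w(a,g)\big)\varphi(g)\,dg=\frac{k+o(1)}{Q(a)} .
$$
If $a>a(y)$, then $\varphi(g)\le\varphi(h)e^{-c\ell(a-a(y))}$. By the same substitution and (4.1), this range contributes $O(\rho/\ell)=o(1)$ in total. The strip $a(y)-\omega\le a\le a(y)$ contributes $O(\omega\rho)=o(1)$. Hence, for both counts,
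$$
M(y)=(k+o(1))\int_{-\rho}^{a(y)}\frac{\varphi(a)}{Q(a)}\,da+o(1)=(k+o(1))\log\frac1{Q(a(y))}+o(1).
$$

If $G$ is standard normal, then $\log(1/Q(G))$ is standard exponential. Lemma 4.1 therefore gives $\mathbb EM(X_1)^p\to k^pp!$. By Lemma 4.4, the $p$-th empirical factorial moment of either count has mean tending to $k^pp!$ and variance tending to zero.

It follows that $\frac1n\sum_y(N(y))_p\to k^pp!$ in probability for every $p$. These are the factorial moments of the geometric law with mean $k$, which is determined by its moments. $\square$

**Proof of Theorem 2.4:** Split each point into blocks $x^{(1)},x^{(2)}\in\mathbb R^m$. Its *type* is $q=(q_1,q_2)$, where $q_j=\|x^{(j)}\|^2/(jm)$. Two points with types $q,q'$ and block cosines $\varrho=(\varrho_1,\varrho_2)$ are at squared distance $m\,r(q,q',\varrho)$, where
$$r(q,q',\varrho)=\sum_{j=1}^2j\Big(q_j+q_j'-2\varrho_j\sqrt{q_jq_j'}\Big).$$

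Given $x$, the type of an independent point is independent of its cosines with $x$. By their explicit chi-square and beta densities, they obey large deviation principles at speed $m$ with rates
$$
I_0(q)=\tfrac12\sum_j(q_j-1-\log q_j),\qquad I(\varrho)=-\tfrac12\sum_j\log(1-\varrho_j^2).
$$
After rotating each block, the squared distance to a center of type $q$ is a sum of $m$ i.i.d. terms. By Cramér's theorem, a ball of squared radius $mr$ around that center has mass $e^{-mJ(q,r)+o(m)}$, where
$$
J(q,r)=\sup_{\theta\ge0}\Big\{\sum_j\Big(\tfrac12\log(1+2j\theta)+\frac{j\theta q_j}{1+2j\theta}\Big)-\theta r\Big\}.
$$
The convergence is locally uniform, because the mass is monotone in $r,q_1,q_2$ and $J$ is continuous.

Let $\varrho^*$ maximize $\varrho_1+2\varrho_2$ subject to $I(\varrho)\le1/A$. Put $\mathbf 1=(1,1)$, $r^*=r(\mathbf 1,\mathbf 1,\varrho^*)$ and $J^*=J(\mathbf 1,r^*)$. Let $\theta^*$ be the unique maximizer in $J^*$.

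The Lagrange condition is $\varrho_j^*/(1-\varrho_j^{*2})=ju$, where $u\to0$ as $A\to\infty$. Expanding in $u$ gives
$$
\varrho_j^*=ju+O(u^3),\qquad \tfrac1A=\tfrac52u^2+O(u^4),\qquad r^*=6-10u+O(u^3),
$$
$$
\theta^*=\tfrac u3+O(u^2),\qquad J^*=\tfrac53u^2+O(u^3).
$$
In particular, $AJ^*<1$ for large $A$.

Now move the type $q$ of the second point away from $\mathbf 1$ in the direction $v=(-3,1)$, and let $r=r(\mathbf 1,q,\varrho^*)$. The derivatives of $J(\mathbf 1,r)$ and $J(q,r)$ are, respectively,
$$
-\theta^*\sum_jj(1-\varrho_j^*)v_j=\theta^*(1+O(u)),\qquad
\theta^*\sum_jj\Big(\varrho_j^*-\frac{2j\theta^*}{1+2j\theta^*}\Big)v_j=\theta^*\Big(\frac u3+O(u^2)\Big).
$$
Both are positive for large $A$, so both balls become lighter.

Fix such an $A$. Take $q=\mathbf 1+\delta v$ and $\varrho=(1-\delta^{3/2})\varrho^*$. The cost $I_0(q)$ is $O(\delta^2)$, the saving in $I$ has order $\delta^{3/2}$, and the gains in $J$ have order $\delta$. So for small $\delta$ there is $c>0$ with $A(J^*+4c)<1$ and
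$$
I_0(q)+I(\varrho)<1/A,\qquad \min\{J(\mathbf 1,r),J(q,r)\}\ge J^*+4c,\qquad\text{where } r=r(\mathbf 1,q,\varrho).
$$

Call a point *ordinary* if its type is within $\varepsilon'$ of $\mathbf 1$, for a sufficiently small $\varepsilon'>0$. W.h.p. every $x$ has $k$ other sample points whose type and cosines are within $\varepsilon'$ of $(q,\varrho)$, since their expected number is a positive power of $n$. By continuity and (4.5), every ordinary $x$ then has $\tau_x\le n^{1-A(J^*+2c)}$.

On the other hand, two ordinary points whose cosines have rate $I\le1/A+\varepsilon'$ satisfy $\nu(U_{x,y})\ge n^{1-A(J^*+c)}$. By (4.5), neither selects the other. The expected number of pairs with $I>1/A+\varepsilon'$ is at most $n^{1-A\varepsilon'+o(1)}$.

W.h.p. at most $n^{1-c'}$ points are not ordinary, for some $c'>0$. We have shown that all but $o(n)$ of the $kn$ selections go to these points. Both assertions follow. $\square$

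For the remaining proofs, put $r_0=(1-\alpha)/\beta$. Then
$$0<r_0<1,\qquad 1-r_0^2=\chi,\qquad \beta-\alpha r_0=r_0 .$$
We take $\varepsilon$ arbitrarily small.

**Proof of Proposition 2.1:** Apply Lemma 4.2 with $(r_1,r_2)=(1-\varepsilon)(\alpha,\beta)$. By (4.2), each of the $k$ Euclidean neighbors $y$ of $x$ has
$$\alpha a(y)+\beta g(x,y)\ge(1-\varepsilon)\ell-O(\eta). \tag{4.9}$$
Since $a(y)\le(1+\varepsilon)\ell$, this forces $g(y,x)\ge(r_0-3\varepsilon/\beta)\ell$. Given a regular $y$, the number of such $x$ is binomial with mean $n^{\chi+O(\varepsilon)}$. A Chernoff bound and a union bound give the upper estimate.

For the lower estimate, condition on a regular $y$ with $a(y)\ge(1-\varepsilon)\ell$. W.h.p. at least $n^{\chi-O(\varepsilon)}$ points $x$ have $g(y,x)\ge(r_0+3\varepsilon/\beta)\ell$, and hence $\sigma(x,y)\ge(1+2\varepsilon)\ell-\eta$. Given such a regular $x$, the probability that another point has score at least $(1+\varepsilon)\ell$ is $o(1)$. By Markov's inequality, w.h.p. half of these $x$ have $y$ as their nearest neighbor. The expected number of such points $y$ tends to infinity, so we conclude as in the lower bound of Theorem 2.2.

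Finally, (4.9) implies that $g(x,y)>(1+\varepsilon)\ell$ or $a(y)\ge c\ell$. Each alternative accounts for $o(n)$ points $y$. Let $m_p$ be the $p$-th empirical moment of $N^0$, so that $m_1=k$. Cauchy–Schwarz gives $m_2\to\infty$ and $m_3\ge m_2^2/k$. Hence the skewness diverges. $\square$

**Proof of Theorem 3.1:** Let $V'$ denote focus sizes in $S\cup\{t\}$. As observed in [5], $V'_{x,z}\le V_{x,z}+1$ for $x,z\in S$, since the only possible new member is $t$. So if $x$ selects $t$, then
$$
1+|S\cap B(t,x)|\le V'_{x,t}\le\tau_x+1 .
$$
At most $v$ points $x$ satisfy $|S\cap B(t,x)|\le v$. Every other point that selects $t$ has $\tau_x>v$. This proves the upper bound.

For the converse, let $x_1,\dots,x_{H-1}$ be the $H-1$ points with the largest $\tau_x$, listed in increasing order of $\tau_x$. Then $\tau_{x_j}>j$. Otherwise at most $H-1-j$ points would have $\tau_x>j$, contrary to the definition of $H=H(S)$.

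Place $t$ as in the hypothesis, with $x_j$ as its $j$-th nearest point. Then $V'_{x_j,t}=j+1$. Also $V'_{x,z}=V_{x,z}+1$ for all distinct $x,z\in S$. Fewer than $k$ points $z$ have $V_{x_j,z}\le j$, so $x_j$ selects $t$. $\square$

**Proof of Theorem 3.2:** W.h.p. there are $n^{\chi+o(1)}$ points with $a(x)<-r_0\ell$. Every other point has
$$\tau_x\le3nQ\big((r_0-\beta\varepsilon)\ell\big)=n^{\chi+O(\varepsilon)},$$
by Lemma 4.2 with $(r_1,r_2)=(0,1-\varepsilon)$. Hence $H(S)\le n^{\chi+O(\varepsilon)}$.

Given a regular $x$, with probability $1-o(1)$ all other sample points satisfy $g(x,z)\le(1+\varepsilon)\ell$. By Markov's inequality, w.h.p. this holds for at least half of the points with $a(x)<-r_0\ell$. For those points, $\sigma(z,x)\le(r_0+\beta\varepsilon)\ell+\eta$ for every $z$. By (4.5) and (4.6), they have $\tau_x\ge n^{\chi-O(\varepsilon)}$. Hence $H(S)\ge n^{\chi-O(\varepsilon)}$.

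On $\mathcal G$, the Gram matrix of the sample is $\Lambda I+E$, where the entries of $E$ are $O(\ell)$. Squared norms are therefore $\Lambda+O(\ell)$ and squared distances are $2\Lambda+O(\ell)$. Since $\Lambda\ge L^3$, this also proves the remark in Section 3 about inserting the mean.

If $D\ge n^3$, then $\|E\|=O(n\ell)=o(\Lambda)$. For any permutation $\pi$, we can therefore solve
$$2\langle t,X_i\rangle=\|X_i\|^2-\Lambda-\pi(i)/n\qquad(1\le i\le n)$$
with $\|t\|^2=O(nL/\Lambda)=o(\Lambda)$. Then $\|t-X_i\|^2=\|t\|^2+\Lambda+\pi(i)/n$. So the hypothesis of the converse in Theorem 3.1 holds. $\square$

### 4.3. Derivation of the Gaussian and Poisson approximations

**Proof of Lemma 4.1:** For a random point, $b_j=\lambda_j\zeta_j$. The three sums in the definition of regularity are weighted sums of independent, centered, sub-exponential variables. Their weights $\lambda_j^2$ satisfy $\max_j\lambda_j^2\le L^{-6}$ and $\sum_j\lambda_j^4\le L^{-6}$. By Bernstein's inequality [15], each sum exceeds $L^{-2}$ in absolute value with probability at most $2e^{-cL^2}$.

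For the maximum, use the sub-Gaussian tail and $e^{-u}\le(2/u)e^{-u/2}$:
$$
\sum_j\mathbb P(\lambda_j|\zeta_j|>L^{-2})\le\sum_j2e^{-c/(L^4\lambda_j^2)}\le CL^4e^{-cL^2/2}\sum_j\lambda_j^2 .
$$
This proves part 1.

Without the marks, $(a(Z),g(y,Z),g(y',Z))$ is the sum of the independent centered vectors
$$
W_j=\Big(\frac{\lambda_j(1-\zeta_j^2)}{\sqrt{\kappa-1}},\ b_j(y)\zeta_j,\ b_j(y')\zeta_j\Big).
$$
By regularity, the covariance of the sum is $I+O(L^{-2})$. Put $r_j=\lambda_j+|b_j(y)|+|b_j(y')|$. Then
$$\|W_j\|\le Cr_j(1+\zeta_j^2),\qquad \max_jr_j=O(L^{-2}),\qquad \sum_jr_j^3=O(L^{-2}).$$

For $\|\theta\|\le20\ell$, we have $\|\theta\|r_j=o(1)$. Since $\zeta_j^2$ has an exponential moment, the third absolute moment of $W_j$ under the exponential tilt by $\theta$ is $O(r_j^3)$. Taylor's theorem shows that the cumulant generating function $F$ of the sum satisfies
$$
F(\theta)=\tfrac12\|\theta\|^2+o(1),\qquad\nabla F(\theta)=\theta+o(1),\qquad\nabla^2F(\theta)=I+o(1).
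$$
The marks change the moment generating function by a factor $e^{O(\ell\eta)}=1+o(1)$. This proves part 2. When $\theta_3=0$, omit the third coordinate throughout.

For part 3, we combine Cramér's tilting method [6] with the following case of Bentkus's theorem [1]. If independent centered vectors $Y_j\in\mathbb R^2$ have a sum with invertible covariance $\Gamma$, then for every convex set $E$,
$$\Big|\mathbb P\Big(\sum_jY_j\in E\Big)-\mathcal N(0,\Gamma)(E)\Big|\le C\sum_j\mathbb E\|\Gamma^{-1/2}Y_j\|^3 .$$

Let $E$ be the square of side $\eta$ centered at $\theta=(s,s')$. The required density is $\eta^{-2}$ times the probability that the unmarked sum lies in $E$. Under the tilt by $\theta$, this probability is
$$(1+o(1))\frac{\eta^2}{2\pi}+O(L^{-2})\sim\frac{\eta^2}{2\pi}.$$
Undoing the tilt multiplies it by $e^{F(\theta)-\|\theta\|^2+O(\ell\eta)}\sim e^{-\|\theta\|^2/2}$. $\square$

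**Proof of Lemma 4.4:** Given $X_1$ and $X_2$, each count is at most one plus a binomial variable of mean at most $L^3$. So its conditional moments are $L^{O(1)}$. Given a regular $X_1$, with probability $1-O(n^{-1/2})$ the pair $(X_1,X_2)$ is regular and $\langle X_1,X_2\rangle\le0.8\ell$. It therefore suffices to show that, uniformly over such pairs and for fixed $p,q\ge0$,
$$
\mathbb E\big[(\tilde N(X_1))_p(\tilde N(X_2))_q\mid X_1,X_2\big]=M(X_1)^pM(X_2)^q+o(1). \tag{4.10}
$$

Expand the left side over tuples of $p$ candidates for $X_1$ and $q$ candidates for $X_2$. Call a tuple *clean* if:

- its indices are distinct;
- all pairs among its points and $X_1,X_2$ are regular;
- each candidate $x$ has $g(x,z)<0.9\ell$ for every other one of these points $z$, apart from the point for which it is a candidate.

By (4.4), a new point has inner product at least $0.9\ell-\eta$ with both members of a regular pair with probability $O(n^{-1.6})$. Each remaining point is a candidate with probability at most $L^3/n$. Together with part 1 of Lemma 4.1, this shows that the expected number of tuples that are not clean is at most $n^{-0.6}L^{O(1)}$.

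Condition on a clean tuple, with sets $A_1,\dots,A_{p+q}$. None of the conditioned points counts against the sparseness of any $A_i$. By (4.4), $\nu(A_i\cap A_j)=O(n^{-0.6})$ for $i\ne j$.

The remaining sample points in $\bigcup_iA_i$ are within total variation distance $O(L^6/n)$ of a Poisson process with intensity $\nu$. That process has no point in any overlap, except with probability $O(n^{-0.6})$. Its counts on disjoint sets are independent. So all the $A_i$ are sparse with probability
$$\prod_i\psi(\nu(A_i))+O(n^{-0.6}).$$
The expected number of tuples is $L^{O(1)}$. Summing over clean tuples, and restoring the others at a cost of $o(1)$, gives (4.10). $\square$

## 5. Discussion

Theorems 2.2–2.4 place the dimension required for a uniform guarantee between $\log n$ and $\log^6n$. We have not determined the correct power of the logarithm, nor the constant in Theorem 2.2. Our error terms decay very slowly, so Theorem 2.3 should not be read as a numerical prediction at ordinary sample sizes.

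The results concern empirical mutual proximity within one dataset. They do not cover the parametric approximations of [13], or queries drawn from a different distribution. Theorem 3.1 needs no distributional assumption and can be evaluated on any catalogue.

### Conclusions

For independent coordinates and effective dimension at least $\log^6 n$, mutual proximity reduces the largest hub from a power of $n$ to order $\log n$. It leaves a geometric distribution of $k$-occurrences, in which a fraction $1/(k+1)$ of the points is never selected. It also limits any single adversarial insertion to $n^{\chi+o(1)}$ neighbor lists, and this exponent is attained in very high dimension.
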